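# Collective Stochastic Discrete Choice Problems: A Martingale Proof of the Min-LQG Fixed Point Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Min-LQG game of Salhab, Malhamé and Le Ny, agents of finitely many types move towards one of several destinations while tracking the population mean. The main theorem on this game identifies the solutions of the mean field equations with the fixed points of a continuous finite dimensional map, and so shows that a solution exists. It assumes that the noise covariance is proportional to $BR^{-1}B'$ and that a nonsymmetric Riccati equation is solvable. We give a short, self-contained proof. The weights in an agent's optimal feedback are the conditional probabilities of its final choice, so their expectations are constant and the mean state solves a linear differential equation. The same fact gives an integral formula for the fixed point map, from which continuity is immediate. No stochastic maximum principle and no stability theorem for stochastic differential equations is needed. For several types, a sign in the Riccati equation and a transposition in the original statement must be corrected, as we show by examples. For a uniform population the statement is unchanged.

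**Index Terms.** Mean field games, discrete choice, Doob transform.

## I. Introduction

A voter choosing a candidate and a robot choosing a site to explore both select one of finitely many alternatives, and both may care about what their peers select. Static choices of this kind were modeled by McFadden [1] and, with peer effects, by Brock and Durlauf [2]. Salhab, Malhamé and Le Ny made the alternatives into destinations of a controlled system, first with deterministic dynamics [3] and then with noise [4].

Their main result in the noisy case [4, Theorem 5] says that an equilibrium is determined by the fractions of each type of agent that end near each destination. These fractions form a fixed point of a continuous map. Rezaei Lori and Grover [5] recently used this result as the starting point of a proof of symmetry breaking. The purpose of the present paper is to prove it more simply.

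Several ideas that we use are known. The proportionality between noise and control that makes the problem solvable is that of Kappen's path integral control [6]. Wiegerinck, van den Broek and Kappen [7] split its partition function over several targets and interpret the normalized terms as target probabilities. Our change of measure is Doob's transform [8], and our gradient formula is an instance of the formula for Föllmer's drift; see Lehec [9]. The closest antecedent of our key identity is [5, Lemma 5.3]. It shows by substitution that, at the symmetric equilibrium of the scalar two-choice game, the feedback weight solves the backward Kolmogorov equation of the closed loop. We establish the identity in every dimension and for every continuous tracked path, and derive the fixed point theorem from it.

### A. Methodology and Contributions of This Paper

In a mean field game [10], [11], one posits a population mean, computes the best response to it, and asks that this response reproduce the mean. As in [3], [4], we freeze the choice fractions, solve the resulting linear problem with a Riccati equation, and apply Brouwer's theorem. The simplification lies in the stochastic analysis, which makes up most of the proof in [4].

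| Step | Argument in [4] | Argument here |
|---|---|---|
| Continuity of the value at time $T$ | Case analysis on Voronoi boundaries (Lemma 8) | Dominated convergence |
| Form of the feedback | Cancellation of surface integrals (Theorem 2) | Differentiation under an expectation |
| Equation for the mean | Stochastic maximum principle for a nonsmooth cost (Lemmas 9 and 4) | A martingale has constant expectation |
| Continuity of the fixed point map | Skorokhod's theorem on equations with a parameter | Bounded convergence in an explicit formula |

No result of [3]–[5] is used in our proofs. Section II recalls the model, and Section III treats a single agent. Section IV states the fixed point theorem with its two corrections, and Section V shows that both are necessary. The proofs are in the appendices. All numbered references to [4], and both corrections, concern its arXiv version.

### B. Notation

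A prime denotes transposition, a dot a time derivative, $\nabla$ the gradient in $x$, and $\otimes$ the Kronecker product. The column of $k$ ones is $1_k$, and $\|\cdot\|$ is the Euclidean norm. As in [4], $\|x\|_Q^2=\frac12x'Qx$ for $Q\succeq0$. A *path* is a continuous function from $[0,T]$ to $\mathbb R^n$.

## II. Mathematical Model

We work with the infinite population model. There are $k$ types of agents, in proportions $\alpha_1,\dots,\alpha_k$, and $l$ distinct destinations $p_1,\dots,p_l\in\mathbb R^n$. A type is a tuple $(A,B,\sigma,Q,R,M)$ with $B\in\mathbb R^{n\times m}$, $\sigma\in\mathbb R^{n\times n}$ invertible, $Q\succeq0$, $R\succ0$ and $M\succ0$. An agent of this type obeys

$$dx=(Ax+Bu)\,dt+\sigma\,dw. \tag{1}$$

Here $w$ is a Brownian motion independent of $x(0)$, and $\mathbb E\|x(0)\|^2<\infty$. Let $(\mathcal F_t)$ be the augmented filtration of $x(0)$ and $w$. A control is admissible if it is progressively measurable and $\mathbb E\int_0^T\|u\|^2dt<\infty$. Given a path $\bar x$, the agent minimizes

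$$J(u)=\mathbb E\left[\int_0^T\big(\|x-\bar x\|_Q^2+\|u\|_R^2\big)dt+\min_{1\le j\le l}\|x(T)-p_j\|_M^2\ \Big|\ x(0)\right]. \tag{2}$$

The agent chooses $p_j$ if $x(T)$ lies in the Voronoi cell

$$\mathcal W_j=\{z:\ \|z-p_j\|_M\le\|z-p_i\|_M\ \text{ for } 1\le i\le l\}.$$

Each cell has nonempty interior. The boundaries and overlaps of the cells lie in finitely many hyperplanes.

Write $D=BR^{-1}B'$. The following is [4, Assumption 1].

**Assumption 1.** For each type, $D=\eta\,\sigma\sigma'$ for some scalar $\eta>0$, which may depend on the type.

## III. The Generic Agent's Best Response and Its Choice Probabilities

Fix a type and a path $\bar x$. The proofs for this section are in Appendix A.

Introduce an auxiliary point $p_0=0$, which is not counted among the alternatives. For $0\le j\le l$, consider (2) with terminal cost $\|x(T)-p_j\|_M^2$. This is a standard LQG problem [12, Chapter 6], with value function and optimal feedback

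$$V_j(t,x)=\tfrac12x'\Pi x+x'\beta_j+\delta_j,\qquad u^{(j)}(t,x)=-R^{-1}B'(\Pi x+\beta_j). \tag{3}$$

With $K(t)=A-D\Pi(t)$, the coefficients are the unique solutions of

$$\begin{aligned}
\dot\Pi&=\Pi D\Pi-A'\Pi-\Pi A-Q, & \Pi(T)&=M,\\
\dot\beta_j&=-K'\beta_j+Q\bar x, & \beta_j(T)&=-Mp_j,\\
\dot\delta_j&=\tfrac12\beta_j'D\beta_j-\tfrac12\operatorname{Tr}(\sigma'\Pi\sigma)-\|\bar x\|_Q^2, & \delta_j(T)&=\|p_j\|_M^2.
\end{aligned} \tag{4}$$

From now on, sums and maxima over destinations run from $1$ to $l$. For $t<T$, let $g_j(t,x)$ be the probability that an agent starting from $x$ at time $t$ and using $u^{(j)}$ ends in $\mathcal W_j$. The feedback of [4, (14)] is

$$u_*=\sum_j\rho_j\,u^{(j)},\qquad \rho_j=\frac{e^{-\eta V_j}g_j}{\sum_ie^{-\eta V_i}g_i}. \tag{5}$$

Under this feedback, (1) becomes

$$dx_*=\Big(Kx_*-D\sum_j\rho_j(t,x_*)\beta_j\Big)dt+\sigma\,dw. \tag{6}$$

We compare (6) with the linear equation produced by $u^{(0)}$,

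$$dz=(Kz-D\beta_0)\,dt+\sigma\,dw, \tag{7}$$

whose space-time generator is

$$\mathcal Gf=\partial_tf+(Kx-D\beta_0)'\nabla f+\tfrac12\operatorname{Tr}(\sigma\sigma'\nabla^2f).$$

Let $\dot\Phi=-\Phi K$ and $\Phi(T)=I_n$. Given $z(t)=x$, the vector $z(T)$ is Gaussian, with mean and covariance

$$\mu(t,x)=\Phi(t)x-\int_t^T\Phi D\beta_0\,d\tau,\qquad \Sigma(t)=\int_t^T\Phi\sigma\sigma'\Phi'\,d\tau. \tag{8}$$

For $t<T$ we have $\Sigma(t)\succ0$, so $z(T)$ has a density $\nu(t,x,\cdot)$. Define

$$\phi(z)=\max_je^{\eta(z'Mp_j-\|p_j\|_M^2)},\qquad h_j(t,x)=\int_{\mathcal W_j}\phi(z)\,\nu(t,x,z)\,dz,\qquad h=\sum_jh_j, \tag{9}$$

and set $h(T,\cdot)=\phi$.

**Lemma 1.** *Under Assumption 1, $h$ is positive and continuous on $[0,T]\times\mathbb R^n$. On $[0,T)\times\mathbb R^n$, each $h_j$ is of class $C^{1,2}$, $\mathcal Gh=0$, and*

$$\rho_j=\frac{h_j}{h},\qquad \nabla\log h=\eta\sum_j\rho_j(\beta_0-\beta_j). \tag{10}$$

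The second identity says that (6) is the Doob transform of (7) by $h$. This leads to the next theorem, whose first point is due to [4] and is reproved here.

**Theorem 2.** *Under Assumption 1, the following hold.*

*(i) Equation (6) has a unique strong solution on $[0,T]$, and $u_*(t,x_*(t))$ is the unique admissible control minimizing (2).*

*(ii) For $t<T$ and $1\le j\le l$,*

$$\rho_j(t,x_*(t))=\mathbb P\big(x_*(T)\in\mathcal W_j\mid\mathcal F_t\big). \tag{11}$$

*(iii) Let $\lambda_j=\mathbb P(x_*(T)\in\mathcal W_j)$. The mean $y=\mathbb Ex_*$ is determined by*

$$\begin{aligned}
\dot\beta&=-K'\beta+Q\bar x, & \beta(T)&=-M\textstyle\sum_j\lambda_jp_j,\\
\dot y&=Ky-D\beta, & y(0)&=\mathbb Ex(0).
\end{aligned} \tag{12}$$

On average, therefore, the agent moves like an LQG agent with the single destination $\sum_j\lambda_jp_j$.

## IV. The Mean Field Equations and the Fixed Point Theorem

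A superscript $s$ now indicates the type. Let $x_*^s(\cdot\,;\bar x)$ solve (6) for type $s$ and tracked path $\bar x$. The mean field equations ask for a path satisfying

$$\bar x(t)=\sum_{s=1}^k\alpha_s\,\mathbb E\,x_*^s(t;\bar x),\qquad0\le t\le T. \tag{13}$$

Let $S$ be the set of $k\times l$ row stochastic matrices. The *choice distribution matrix* of a path is

$$C(\bar x)_{sj}=\mathbb P\big(x_*^s(T;\bar x)\in\mathcal W_j^s\big).$$

It belongs to $S$ by (11).

In the rest of the main text and in Appendix B, $A,D,Q,M,\Pi,K$ are the block diagonal matrices formed from the $k$ types. The vector $\bar X(0)$ stacks the $k$ initial means, and $p$ stacks $p_1,\dots,p_l$. We put

$$P_1=(\alpha_1,\dots,\alpha_k)\otimes I_n,\qquad L=I_{nk}-1_k\otimes P_1,\qquad p_\Lambda=(\Lambda\otimes I_n)p .$$

**Assumption 2.** The following Riccati equation is solvable on $[0,T]$:

$$\dot\pi=-A'\pi-\pi A+\pi D\pi-QL,\qquad\pi(T)=M. \tag{14}$$

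When $k=1$, we have $L=0$, so (14) is a standard control Riccati equation and the assumption holds automatically. Define $\Gamma$, $R_1$ and $R_2$ by

$$\begin{aligned}
\dot\Gamma&=-(A'-\pi D)\Gamma, & \Gamma(T)&=I_{nk},\\
\partial_tR_1(t,\tau)&=(A-D\pi(t))R_1(t,\tau), & R_1(\tau,\tau)&=I_{nk},\\
\dot R_2&=(A-D\pi)R_2+D\Gamma M, & R_2(0)&=0.
\end{aligned} \tag{15}$$

For $\Lambda\in S$, set

$$\bar x^\Lambda(t)=P_1\big(R_1(t,0)\bar X(0)+R_2(t)p_\Lambda\big),\qquad F(\Lambda)=C(\bar x^\Lambda). \tag{16}$$

**Remark 1.** These definitions differ from those printed in [4] in two places.

1. Equation (18) of [4] has $+QL$ where (14) has $-QL$. Averaging the adjoint equation (34) of [4] also gives the minus sign.
2. Equation (21) of [4] has $R_1(T,t)'$ in place of $\Gamma(t)$. The two agree when $\pi$ is symmetric, but not in general.

Neither change has any effect when $k=1$. Section V shows that, without either one, point (i) of Theorem 4 can fail for $k=2$.

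For a path $\bar x$ and any $\Lambda\in S$, let $Y[\bar x,\Lambda]$ be the function $Y$ obtained by solving, in order,

$$\begin{aligned}
\dot\beta&=-K'\beta+Q(1_k\otimes\bar x), & \beta(T)&=-Mp_\Lambda,\\
\dot Y&=KY-D\beta, & Y(0)&=\bar X(0).
\end{aligned} \tag{17}$$

This is (12) for all types at once, with the choice probabilities frozen at $\Lambda$.

**Lemma 3.** *Under Assumption 2, for each $\Lambda\in S$ the problem*

$$\begin{aligned}
\dot Y&=AY-Dq, & Y(0)&=\bar X(0),\\
\dot q&=-A'q-QLY, & q(T)&=M(Y(T)-p_\Lambda)
\end{aligned} \tag{18}$$

*has a unique solution, and this solution satisfies $P_1Y=\bar x^\Lambda$. Moreover, a path $\bar x$ satisfies $\bar x=P_1Y[\bar x,\Lambda]$ if and only if $\bar x=\bar x^\Lambda$.*

The next statement is [4, Theorem 5], corrected as in Remark 1. It adds a formula for $F$ and replaces the $L_2$ bound by a uniform bound. It is proved in Appendix B, together with Lemma 3.

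**Theorem 4.** *Under Assumptions 1 and 2, the following hold.*

*(i) The map $\Lambda\mapsto\bar x^\Lambda$ is a bijection from the fixed points of $F$ onto the solutions of (13).*

*(ii) With $h_j^s$ and $h^s$ computed from the path $\bar x^\Lambda$,*

$$F(\Lambda)_{sj}=\mathbb E\left[\frac{h_j^s(0,x(0))}{h^s(0,x(0))}\right]. \tag{19}$$

*The map $F:S\to S$ is continuous and has a fixed point. Hence (13) has a solution.*

*(iii) If $k=1$, then $\sup_t\|\bar x^\Lambda(t)\|$ is bounded by a constant independent of $M\succ0$ and $\Lambda\in S$. In particular, so are the $L_2$ norms of the solutions of (13).*

Formula (19) evaluates $F$ by Gaussian integrals, whereas [4] and [5] evaluate it by solving a Fokker–Planck equation.

## V. Two Examples

In both examples $n=m=l=1$, $k=2$, $A^s=0$ and $B^s=\sigma^s=Q^s=R^s=1$. We take $T$ small enough that (14) is solvable with either sign. Since $S$ is a single point, Theorem 4 shows that the path (16) is the only solution of (13).

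*The sign.* Let $\alpha_1=\alpha_2=\frac12$, $M=\operatorname{diag}(3,1)$, $p_1=0$ and $\mathbb Ex(0)=1$. Then $R_2$ plays no role. The function $Y=R_1(\cdot,0)1_2$ satisfies $\ddot Y=\pm LY$ and $\dot Y(T)=-MY(T)$. The upper sign corresponds to (14), and the lower sign to the equation printed in [4]. Writing $Y=(\bar x+d,\bar x-d)$, we get

$$\ddot{\bar x}=0,\qquad\ddot d=\pm d,\qquad\bar x(0)=1,\qquad d(0)=0,$$

with $\dot{\bar x}=-2\bar x-d$ and $\dot d=-\bar x-2d$ at time $T$. Therefore

$$\frac1{\bar x(T)}=1+2T-\frac{T}{2+c},$$

where $c=\coth T$ for the upper sign and $c=\cot T$ for the lower sign. These values differ, so the printed sign does not give the solution of (13).

*The transposition.* Let $(\alpha_1,\alpha_2)=(\frac13,\frac23)$, $M=I_2$ and $p_1=\mathbb Ex(0)=1$. The pair $Y\equiv1_2$, $q\equiv0$ solves (18), so $\bar x\equiv1$. Keep (14), but replace $\Gamma$ in the equation for $R_2$ by $\hat\Gamma(t)=R_1(T,t)'$. The resulting path has initial slope $P_1(\hat\Gamma(0)-\Gamma(0))1_2$.

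We have $\dot\Gamma=\pi\Gamma$, $\dot{\hat\Gamma}=\pi'\hat\Gamma$ and $\dot\pi=\pi^2-L$. Thus, at time $T$, the difference $\hat\Gamma-\Gamma$ and its first derivative vanish, and its second derivative is $L-L'$. The initial slope is therefore

$$\tfrac12T^2P_1(L-L')1_2+O(T^3)=\tfrac1{18}T^2+O(T^3).$$

For small $T$ this is nonzero, so the path does not solve (13).

## VI. Conclusion

Under Assumption 1, the weights of the Min-LQG feedback are the conditional probabilities of the agent's final choice. Averaging this identity at time $t$ makes the equation for the mean linear. Averaging it at time $0$ gives the fixed point map explicitly. Under Assumption 2, the fixed point theorem then follows from linear differential equations and Brouwer's theorem.

## Appendix A

This appendix proves the results of Section III. Besides Itô's formula, we use two textbook facts [13, Sections 5.2 and 3.5].

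- A stochastic differential equation with constant diffusion matrix has a unique strong solution if its drift is continuous, locally Lipschitz in $x$ and of linear growth, uniformly in time.
- (Girsanov.) If $\theta$ is bounded and progressively measurable, then $\exp(-\int_t^T\theta'dw-\frac12\int_t^T\|\theta\|^2d\tau)$ is the density of a probability $\tilde{\mathbb P}$ that agrees with $\mathbb P$ on $\mathcal F_t$. Under $\tilde{\mathbb P}$, the process with $d\tilde w=dw+\theta\,d\tau$ is an $(\mathcal F_\tau)$-Brownian motion on $[t,T]$.

We first record Doob's transform [8] in the form that we will use twice.

**Lemma 5.** *Let $f$ be positive and continuous on $[0,T]\times\mathbb R^n$. Suppose that, on $[0,T)\times\mathbb R^n$, $f$ is $C^{1,2}$, $\mathcal Gf=0$, and $\nabla\log f$ is bounded. Let $t<T$, and let $x$ be a continuous adapted solution on $[t,T]$ of*

$$dx=\big(Kx-D\beta_0+\sigma\sigma'\nabla\log f(\tau,x)\big)d\tau+\sigma\,dw. \tag{20}$$

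*Then, for every Borel set $\mathcal W$,*

$$\mathbb P(x(T)\in\mathcal W\mid\mathcal F_t)=\frac1{f(t,x(t))}\int_{\mathcal W}f(T,z)\,\nu(t,x(t),z)\,dz. \tag{21}$$

*Proof.* Apply Girsanov's theorem with $\theta=\sigma'\nabla\log f(\tau,x(\tau))$. Under $\tilde{\mathbb P}$, the process $x$ solves (7) driven by $\tilde w$. So $x(T)$ has conditional density $\nu(t,x(t),\cdot)$ given $\mathcal F_t$. The equation $\mathcal Gf=0$ gives

$$\mathcal G\log f=-\tfrac12\|\sigma'\nabla\log f\|^2. \tag{22}$$

By Itô's formula on $[t,T)$ and continuity at $T$,

$$\frac{f(T,x(T))}{f(t,x(t))}=\exp\Big(\int_t^T\theta'd\tilde w-\frac12\int_t^T\|\theta\|^2d\tau\Big)=\frac{d\mathbb P}{d\tilde{\mathbb P}}.$$

Multiply by the indicator of $\{x(T)\in\mathcal W\}$ and condition on $\mathcal F_t$ under $\tilde{\mathbb P}$. Since the two probabilities agree on $\mathcal F_t$, this gives (21). ∎

### Proof of Lemma 1

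*Regularity.* The function $\log\phi$ is a maximum of finitely many affine functions. It is therefore Lipschitz, and $\phi$ grows at most exponentially. For $t<T$ we may thus differentiate the Gaussian kernel under the integral in (9). This kernel satisfies the backward equation $\mathcal G\nu=0$ in $(t,x)$, so $h_j$ is $C^{1,2}$ and $\mathcal Gh_j=0$. Also $h_j>0$, because $\mathcal W_j$ has interior points.

Let $\xi$ be a standard Gaussian vector. For all $t\le T$,

$$h(t,x)=\mathbb E\,\phi\big(\mu(t,x)+\Sigma(t)^{1/2}\xi\big). \tag{23}$$

Locally in $(t,x)$, the integrand and its difference quotients in $x$ are bounded by $ce^{c\|\xi\|}$ for a constant $c$. By dominated convergence, $h$ is continuous on $[0,T]\times\mathbb R^n$.

*The gradient.* Put $b_j=\beta_0-\beta_j$. By (4), $\dot b_j=-K'b_j$ and $b_j(T)=Mp_j$, so $b_j=\Phi'Mp_j$. For $t<T$, the argument of $\phi$ in (23) lies almost surely in the interior of some cell $\mathcal W_j$, where $\nabla\phi=\eta\phi Mp_j$. Differentiating (23) under the expectation gives

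$$\nabla h=\eta\sum_jh_j\,\Phi'Mp_j=\eta\sum_jh_jb_j. \tag{24}$$

*The weights.* Let $f_j=e^{\eta(V_0-V_j)}=e^{\eta(x'b_j+\delta_0-\delta_j)}$. Using (4), Assumption 1 and $\beta_j=\beta_0-b_j$, we find

$$\frac{\mathcal Gf_j}{\eta f_j}=x'(\dot b_j+K'b_j)+\tfrac12\beta_0'D\beta_0-\tfrac12\beta_j'D\beta_j-\beta_0'Db_j+\tfrac12b_j'Db_j=0.$$

The gradient $\nabla\log f_j=\eta b_j$ is bounded. For $f=f_j$, the drift in (20) is $Kx-D\beta_j=Ax+Bu^{(j)}$. Finally,

$$f_j(T,z)=e^{\eta(\|z\|_M^2-\|z-p_j\|_M^2)}=\phi(z)\qquad\text{for }z\in\mathcal W_j.$$

Lemma 5 therefore gives $g_j=h_j/f_j$, that is, $e^{-\eta V_j}g_j=e^{-\eta V_0}h_j$. Hence $\rho_j=h_j/h$. Dividing (24) by $h$ completes the proof of (10). ∎

### Proof of Theorem 2

(i) The drift in (6) is a linear function plus a bounded one. By Lemma 1, it is locally Lipschitz in $x$, uniformly on $[0,T']$ for each $T'<T$. So there is a unique strong solution on $[0,T)$. Since the nonlinear term is bounded, variation of constants shows that the solution extends continuously to $T$ and that $\mathbb E\sup_t\|x_*(t)\|^2<\infty$. In particular, $u_*(t,x_*(t))$ is admissible.

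Optimality follows by completing the square. Let $u$ be admissible, with state $x$. Put

$$v=u-u^{(0)}(t,x),\qquad v_*=(u_*-u^{(0)})(t,x)=\eta^{-1}R^{-1}B'\nabla\log h(t,x),$$

where the last equality uses (10). Itô's formula, with (4), (22) and Assumption 1, gives for $t<T$

$$\begin{aligned}
dV_0(t,x)&=\big(\|v\|_R^2-\|u\|_R^2-\|x-\bar x\|_Q^2\big)dt+(\nabla V_0)'\sigma\,dw,\\
\eta^{-1}d\log h(t,x)&=\big(v_*'Rv-\|v_*\|_R^2\big)dt+\eta^{-1}(\nabla\log h)'\sigma\,dw.
\end{aligned}$$

Both stochastic integrands are square integrable on $[0,T]$. The function $V=V_0-\eta^{-1}\log h$ is continuous up to time $T$, where it equals $\min_j\|x-p_j\|_M^2$. Subtracting the two equations, integrating, and conditioning on $x(0)$, we obtain

$$J(u)=V(0,x(0))+\mathbb E\Big[\int_0^T\|u-u_*(t,x)\|_R^2\,dt\ \Big|\ x(0)\Big].$$

The last term vanishes exactly when $u=u_*(t,x)$ almost everywhere, and in that case $x=x_*$.

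(ii) By (10) and Assumption 1, $\nabla\log h$ is bounded and (6) is (20) with $f=h$. By Lemma 5, the right side of (11) equals $(h_j/h)(t,x_*(t))$, which is $\rho_j(t,x_*(t))$.

(iii) By (ii), $\mathbb E\rho_j(t,x_*(t))=\lambda_j$ for every $t<T$. Taking expectations in (6) gives $\dot y=Ky-D\beta$ with $\beta=\sum_j\lambda_j\beta_j$. Since $\sum_j\lambda_j=1$, the equation for $\beta$ follows from (4). ∎

## Appendix B

This appendix proves the results of Section IV.

### Proof of Lemma 3

Substitute $q=\pi Y+\gamma$ in (18). By (14), the problem becomes

$$\dot\gamma=-(A'-\pi D)\gamma,\quad\gamma(T)=-Mp_\Lambda,\qquad\dot Y=(A-D\pi)Y-D\gamma,\quad Y(0)=\bar X(0).$$

Its unique solution is $\gamma=-\Gamma Mp_\Lambda$ and $Y=R_1(\cdot,0)\bar X(0)+R_2p_\Lambda$. This proves the first claim.

For the second, note that $1_k\otimes(P_1Y)=(I_{nk}-L)Y$. Thus $\bar x=P_1Y[\bar x,\Lambda]$ holds if and only if $\bar x=P_1Y$ for some solution $(Y,\beta)$ of

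$$\dot\beta=-K'\beta+Q(I_{nk}-L)Y,\quad\beta(T)=-Mp_\Lambda,\qquad\dot Y=KY-D\beta,\quad Y(0)=\bar X(0).$$

By the equation for $\Pi$ in (4), the invertible substitution $q=\Pi Y+\beta$ turns this system into (18). The second claim now follows from the first. ∎

### Proof of Theorem 4

(i) By Theorem 2(iii), the right side of (13) is $P_1Y[\bar x,C(\bar x)]$. By Lemma 3, equation (13) is therefore equivalent to

$$\bar x=\bar x^{C(\bar x)}. \tag{25}$$

If (25) holds, then $\Lambda=C(\bar x)$ satisfies $\bar x=\bar x^\Lambda$ and $F(\Lambda)=\Lambda$. Conversely, if $F(\Lambda)=\Lambda$, then $C(\bar x^\Lambda)=\Lambda$. So $\bar x^\Lambda$ satisfies (25), and it determines $\Lambda$.

(ii) Formula (19) is the expectation of (11) at $t=0$, combined with (10). Fix a type and omit its superscript. The objects $\phi$, $\mathcal W_j$, $\Phi$ and $\Sigma$ do not depend on the tracked path. By (9), $(h_j/h)(0,x)=r_j(\mu(0,x))$, where

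$$r_j(a)=\frac{\int_{\mathcal W_j}\phi(z)\exp\big(-\|z-a\|^2_{\Sigma(0)^{-1}}\big)dz}{\int_{\mathbb R^n}\phi(z)\exp\big(-\|z-a\|^2_{\Sigma(0)^{-1}}\big)dz}.$$

This is a fixed continuous function with values in $[0,1]$. By (16), (4) and (8), each of $\bar x^\Lambda$, $\beta_0$ and $\mu(0,x)$ is affine in $\Lambda$. Bounded convergence in (19) shows that $F$ is continuous.

By Brouwer's theorem, a continuous map of a nonempty compact convex subset of a Euclidean space into itself has a fixed point. So $F$ has a fixed point in $S$, and (i) gives a solution of (13).

(iii) For $k=1$ we have $L=0$ and $P_1=I_n$. Then (18) gives $q(t)=e^{A'(T-t)}q(T)$ and

$$\bar x^\Lambda(t)=e^{At}\bar X(0)-\Big(\int_0^te^{A(t-\tau)}De^{A'(T-\tau)}d\tau\Big)q(T). \tag{26}$$

At $t=T$, the matrix in parentheses is $H=\int_0^Te^{A\tau}De^{A'\tau}d\tau$. It is positive definite because $D=\eta\sigma\sigma'\succ0$. The terminal condition in (18) reads

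$$(M^{-1}+H)\,q(T)=e^{AT}\bar X(0)-p_\Lambda .$$

Since $M^{-1}\succ0$ and $p_\Lambda$ is a convex combination of the destinations,

$$\|q(T)\|\le\frac{\|e^{AT}\bar X(0)\|+\max_j\|p_j\|}{\lambda_{\min}(H)},$$

where $\lambda_{\min}(H)$ is the smallest eigenvalue of $H$. Inserting this in (26) gives a bound independent of $t$, $M$ and $\Lambda$. ∎
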